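# A direct proof of the misclassification bound for categorical time series using frequency-domain features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of Bruce's consistency theorem for a distance between categorical time series built from the spectral envelope and optimal scalings. For a series of length $T$ and smoothing span $2B_T+1$, that theorem bounds the probability of being nearer to a wrong cluster by $O(B_TT^{-1})$. The proof given here uses one variance calculation, continuity and the triangle inequality, and needs no asymptotic expansion of eigenvalues or eigenvectors. It gives the stronger bound $O(T^{-1})$ for the centered smoothed periodogram whenever $B_T/T$ and the largest smoothing weight tend to zero. The hypotheses are summable cumulants, nonsingular spectra, separated clusters and a leading eigenvalue that is simple almost everywhere. Estimated eigenvectors are either aligned in sign with the true ones, or signed by their first nonzero entry when the true first entry is nonzero almost everywhere. An example shows that this last condition cannot be dropped.

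**AMS 2000 subject classifications:** Primary 62M15, 62H30; secondary 62M10.

**Keywords and phrases:** Categorical time series, Clustering consistency, Cumulants, Optimal scaling, Spectral envelope.

## 1. INTRODUCTION

Categorical time series, such as sleep stage records and DNA sequences, often differ in their cyclical behavior. The spectral envelope and optimal scalings of [11] describe this behavior through the leading eigenvalue and eigenvector of a standardized spectral matrix. Bruce [3] combines the two into a distance for clustering. His main result, [3, Theorem 1], states that a series is nearer to a wrong cluster than to its own with probability $O(B_TT^{-1})$. The goal of this article is to prove that result from first principles.

The proof in [3] follows the work of Li, Bruce and Cai [8] on classification, and is the only earlier proof known to me. It quotes convergence rates for estimated eigenvalues and eigenvectors from the asymptotic theory in [2, Theorems 9.4.1 and 9.4.3]. It transfers these rates to norms and then to standardized features. Finally, it expands a difference of squared distances and applies Chebyshev's inequality. Most of the work lies in the quoted theory, which combines perturbation expansions with the sampling theory of spectral estimates.

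The simplification is that no rate for the features is needed. Clusters are a fixed distance apart, so a mistake requires a feature error of fixed size. By continuity, this requires an error of fixed size in the estimated covariance or spectral matrix. The squared error of the spectral matrix is a polynomial in the data, and a parity count bounds the variance of its random part by $O(T^{-1})$. Beyond elementary analysis and probability, the only tool is the formula expressing moments through cumulants. The argument also improves the rate and makes no use of the smoothness assumption in [3].

The ingredients have precedents. Cumulant calculations for Fourier transforms are classical [7, 2], and quadratic distances built from smoothed periodograms have been studied for testing [9, 4]. For linear processes, [5, Proposition 2.1] bounds variances of periodogram sums by squared covariances of Fourier transforms. Inequality (5) below is of the same kind, and [1, Lemma 1] is a Gaussian counterpart. Deducing correct clustering from concentration and separation is also standard; see [10] and, for edit distances between categorical sequences, [6]. None of these results is assumed here.

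Section 2 defines the features and their estimators. Section 3 states the theorem, its weighted version and a result on eigenvector signs. Section 4 concludes. Proofs are in the Appendix, where Sections A.1 and A.2 contain the whole proof of the theorem.

## 2. FREQUENCY DOMAIN FEATURES FOR CATEGORICAL TIME SERIES

### 2.1 Spectral envelope and optimal scalings

Let $X_t$ be stationary with states $c_1,\dots,c_S$, and let $Y_t\in\mathbb R^{S-1}$ collect the indicators of the first $S-1$ states. Put

$$V=\operatorname{Var}(Y_t),\qquad f_y(\omega)=\sum_{n\in\mathbb Z}\operatorname{Cov}(Y_{t+n},Y_t)e^{-2\pi in\omega},\qquad f=\operatorname{Re}f_y .$$

As in [3], $f_y$ is continuous, and $V$ and $f_y(\omega)$ are positive definite.

**Definition 1.** The spectral envelope $\lambda(\omega)$ is the largest eigenvalue of $h(\omega)=V^{-1/2}f(\omega)V^{-1/2}$. Let $u(\omega)$ be a corresponding unit eigenvector whose first nonzero entry is positive. The optimal scalings are $\gamma(\omega)=V^{-1/2}u(\omega)$.

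Definition 2 of [3] can also be read as setting $\gamma=u$. Theorem 1 and its proof hold for either reading.

To identify $\gamma$, [3, Section 2.2 and Lemmas 1–3] takes the eigenvalues of $h(\omega)$ to be distinct. Throughout this article, it is assumed only that **$\lambda(\omega)$ is simple for almost every $\omega$**. At other frequencies, any leading unit eigenvector may be used.

### 2.2 Estimation

Given $Y_1,\dots,Y_T$ with mean $\bar Y$, let $\omega_j=j/T$ and

$$z_j=T^{-1/2}\sum_{t=1}^T(Y_t-\bar Y)e^{-2\pi i\omega_jt},\qquad \hat f(\omega_j)=\operatorname{Re}\sum_{|\ell|\le B_T}W_\ell\,z_{j+\ell}z_{j+\ell}^*.$$

Centering sets $z_0=0$. It has no effect at the frequencies $\omega_1,\dots,\omega_J$, $J=\lfloor (T-1)/2\rfloor$, at which [3] defines the periodogram. The weights are nonnegative, sum to one, and satisfy

$$W_{\max}=\max_\ell W_\ell\to0,\qquad B_T/T\to0. \tag{1}$$

The modified Daniell weights of [3] have $W_{\max}=1/(2B_T)$. They satisfy (1) whenever $B_T\to\infty$ and $B_T/T\to0$, and in particular for the choice $B_T=\lfloor\sqrt T\rfloor$ made there.

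Substituting $\hat f$ and the sample covariance matrix $\hat V$ in Definition 1 gives $\hat h,\hat\lambda,\hat u$ and $\hat\gamma$. The sign of $\hat u$ must be specified, and either of the following conventions is allowed.

* **(a) Alignment.** Choose $\hat u(\omega)'u(\omega)\ge0$. This is the usual sense in which an estimated eigenvector converges, and it places no condition on the process.
* **(b) First-entry rule.** Make the first nonzero entry of $\hat u(\omega)$ positive. In this case, require that the first entry $u_1(\omega)$ be nonzero for almost every $\omega$.

Section 3.3 shows that, under the first-entry rule, the requirement in (b) is implicit in the proof in [3] and cannot be omitted.

## 3. FEATURE-BASED CLUSTERING FOR CATEGORICAL TIME SERIES

### 3.1 The distance measure

Write $|\cdot|$ for the Euclidean or Frobenius norm, and set

$$\|g\|_2^2=\frac1T\sum_{j=1}^J|g(\omega_j)|^2,\qquad \Phi=\left(\frac{\lambda}{\|\lambda\|_2},\frac{\gamma}{\|\gamma\|_2}\right).$$

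Consider $K$ clusters with standardized features $\Phi^{(1)},\dots,\Phi^{(K)}$. Fix one observed series, and let $\hat\Phi$ be its estimated features. If $\hat V$ is singular or a denominator vanishes, put $\hat\Phi=0$. The distance of [3, equation (3)] from this series to cluster $k$ is

$$d_k=T\,\|\hat\Phi-\Phi^{(k)}\|_2^2. \tag{2}$$

The assumptions are numbered as in [3].

**Assumption 1** (Mixing). *$Y_t$ is strictly stationary, and for every $r\ge2$ and all coordinates $s_1,\dots,s_r$,*

$$\sum_{n_2,\dots,n_r}|\operatorname{cum}(Y_{0,s_1},Y_{n_2,s_2},\dots,Y_{n_r,s_r})|<\infty .$$

**Assumption 2** (Smoothness). *$f_y$ is continuously differentiable.*

**Assumption 3** (Separation). *There is $C_0>0$ such that $\|\Phi^{(k)}-\Phi^{(k')}\|_2^2\ge C_0$ for all $k\ne k'$ and all large $T$.*

**Theorem 1.** *In the setting of Section 2, with sign convention (a) or (b), let the observed series belong to cluster $k^*$. Under Assumptions 1 and 3,*

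$$P\big(d_{k^*}\ge d_k\text{ for some }k\ne k^*\big)=O(T^{-1}).$$

*In particular, $P(d_{k^*}>d_k)=O(B_TT^{-1})$ for every $k\ne k^*$.*

The proof is in the Appendix. It uses Assumption 1 only for $r\le8$.

### 3.2 Feature selection

For sparse clustering, [3] multiplies each squared coordinate in (2), at each frequency, by a weight in $[0,1]$. Denote the resulting seminorm by $\|\cdot\|_w$ and the distance by $d_k(w)$.

**Assumption 4** (Weighted separation). *Assumption 3 holds with $\|\cdot\|_w$ in place of $\|\cdot\|_2$.*

**Corollary 1.** *With Assumption 4 in place of Assumption 3, Theorem 1 holds for the distances $d_k(w)$.*

### 3.3 The role of signs

The next result is not used in proving Theorem 1. It explains the requirement in (b).

**Proposition 1.** *Use modified Daniell weights, $B_T=\lfloor\sqrt T\rfloor$, $\gamma=V^{-1/2}u$, and the first-entry rule with no requirement on $u_1$.*

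1. *Suppose Assumptions 1 and 2 hold, $0<\omega<1/2$, $\lambda(\omega)$ is simple and $u_1(\omega)=0$. Then $\hat\gamma$, at the Fourier frequency nearest $\omega$, converges in distribution to $\pm\gamma(\omega)$ with equally likely signs.*
2. *There are two clusters satisfying Assumptions 1–3, with distinct eigenvalues at every frequency, such that $\liminf_T P(d_1>d_2)>0$ for a series from cluster 1.*

By the first part, the convergence $\hat\gamma(\omega)\to\gamma(\omega)$ asserted in [3, Lemma 1] already requires $u_1(\omega)\neq0$ under this rule. By the second, the theorem itself can fail without the requirement.

## 4. CONCLUSION

The misclassification bound of [3] follows from concentration of the smoothed periodogram in mean square over frequencies. The spectral envelope and optimal scalings enter only through continuity and a linear growth bound.

The result has two limitations. As in [3], it concerns distances to the true cluster features, and does not address convergence of the iterative clustering algorithms. Also, the constant depends on the process and is not explicit, because the continuity step uses compactness.

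## APPENDIX A. PROOFS

### A.1 Preliminaries

Two lemmas are needed, one probabilistic and one deterministic. Constants $C$ do not depend on $T$ or on frequency.

**Lemma 1.** *Under Assumption 1 and (1), for every $\delta>0$,*

$$P\big(\|\hat f-f\|_2+|\hat V-V|>\delta\big)=O(T^{-1}).$$

*Proof.* The matrix $\hat V=\operatorname{diag}(\bar Y)-\bar Y\bar Y'$ is a continuous function of $\bar Y$, and $V$ is the same function of $EY_t$. Since $E|\bar Y-EY_t|^2=O(T^{-1})$, Chebyshev's inequality handles $\hat V$.

By polarization, the entries of $\hat f-f$ are linear combinations of finitely many forms $\beta'(\hat f-f)\beta$ with $\beta$ real. We may therefore replace $Y_t$ by the scalar series $\beta'Y_t$. Let $c(n)$ be its autocovariance and $I_j=z_jz_{-j}$ its periodogram. Indices are read modulo $T$, with $T>2B_T$ and $W_\ell=0$ outside the smoothing window.

*Bias.* Uniformly in $j\not\equiv0$,

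$$EI_j=\sum_{|n|<T}(1-|n|/T)\,c(n)e^{-2\pi in\omega_j}=f(\omega_j)+o(1).$$

Now $f$ is uniformly continuous, the window shrinks, and $I_0$ has weight at most $W_{\max}$. Hence $\|E\hat f-f\|_2\to0$.

*Covariances.* We have $Ez_j=0$, and multilinearity with Assumption 1 gives

$$|\operatorname{cum}(z_{j_1},\dots,z_{j_r})|\le CT^{1-r/2},\qquad 2\le r\le8. \tag{3}$$

The discrete Fourier transform is unitary, so $\sum_{a,b}|Ez_az_b|^2\le\sum_{s,t=1}^Tc(s-t)^2\le CT$. Thus

$$\rho_{ab}=T^{-1}+|Ez_az_b|^2+|Ez_az_{-b}|^2\quad\text{satisfies}\quad\sum_{a,b}\rho_{ab}\le CT. \tag{4}$$

Let $M$ and $M'$ each be a product of one or two periodogram ordinates. We claim that

$$|\operatorname{Cov}(M,M')|\le C\sum_{I_a\text{ in }M}\ \sum_{I_b\text{ in }M'}\rho_{ab}. \tag{5}$$

The moment–cumulant formula writes $E(MM')$ as a sum, over partitions of its $2q\le 8$ factors $z$, of the product of the cumulants of the blocks. Subtracting $EM\,EM'$ leaves the partitions in which some block meets both $M$ and $M'$. Those containing a singleton contribute zero.

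By (3), any other partition with $m$ blocks contributes $O(T^{m-q})$. This is $O(T^{-1})$ unless all blocks are pairs. In a pairing, the number of pairs joining $M$ to $M'$ is even, because $M$ has an even number of factors. There are therefore at least two. Bound their product by $|xy|\le|x|^2+|y|^2$, and bound the other pairs by $C$. Since $\bar z_a=z_{-a}$, this proves (5).

*Concentration.* Put $\xi_a=I_a-EI_a$. The means $EI_a$ are bounded, so expanding products shows that (5) also holds with $\xi$ in place of $I$. We have

$$\|\hat f-E\hat f\|_2^2\le Q:=\frac1T\sum_{j\bmod T}\Big(\sum_\ell W_\ell\xi_{j+\ell}\Big)^2=\sum_{a,b}p_{ab}\,\xi_a\xi_b,$$

where $p_{ab}=T^{-1}\sum_jW_{a-j}W_{b-j}$. These coefficients lie in $[0,W_{\max}/T]$, and every row and column sums to $1/T$. By (4) and (5),

$$EQ\le \frac{CW_{\max}}T\sum_{a,b}\rho_{ab}\le CW_{\max}\to0$$

and

$$\operatorname{Var}Q\le C\sum_{a,b,a',b'}p_{ab}\,p_{a'b'}(\rho_{aa'}+\rho_{ab'}+\rho_{ba'}+\rho_{bb'})=\frac{4C}{T^2}\sum_{a,b}\rho_{ab}=O(T^{-1}).$$

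Chebyshev's inequality gives $P(Q>\eta)=O(T^{-1})$ for every $\eta>0$. Together with the bias bound, this proves the lemma. □

**Lemma 2.** *In the setting of Section 2, for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $T$,*

$$\|\hat f-f\|_2+|\hat V-V|\le\delta\quad\Longrightarrow\quad\|\hat\Phi-\Phi\|_2\le\varepsilon .$$

*Proof.* At each frequency, put

$$D=|\hat f-f|+|\hat V-V|,\qquad R=|\hat\lambda-\lambda|+|\hat\gamma-\gamma|.$$

Then $\|D\|_2\le\delta$. For small $\delta$, the matrix $\hat V^{-1/2}$ is bounded, so $R\le C(1+D)$.

Call $\omega$ *regular* if $\lambda(\omega)$ is simple and, under (b), $u_1(\omega)\ne0$. The regular frequencies form a relatively open set of full measure in $[0,1/2]$. Given $\eta>0$, choose within it a finite union $A$ of closed intervals with total length greater than $1/2-\eta^2$. Then $\|1_{A^c}\|_2\le\eta$ for large $T$.

There is $\theta>0$ such that $D\le\theta$ implies $R\le\eta$ at every $\omega\in A$, whatever the symmetric matrices $\hat f(\omega)$ and $\hat V$. Otherwise, take a sequence of violations with $D\to0$. Pass to a subsequence along which $\omega\to\nu\in A$ and both $\hat u$ and $u$ converge. Both $\hat h$ and $h$ tend to $h(\nu)$. So both leading eigenvalues tend to $\lambda(\nu)$, and each eigenvector tends to $u(\nu)$ or $-u(\nu)$. The two limits cannot be opposite: under (a) their inner product is nonnegative, and under (b) both have positive first entry. Hence $R\to0$, a contradiction.

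It follows that $R\le\eta+C1_{A^c}+C(1+\theta^{-1})D$ at every Fourier frequency, and so

$$\|R\|_2\le(1+C)\eta+C(1+\theta^{-1})\delta.$$

This is as small as desired on choosing first $\eta$ and then $\delta$. Finally, $\|\lambda\|_2$ and $\|\gamma\|_2$ are bounded away from zero, and any norm satisfies

$$\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le\frac{2\|x-y\|}{\|y\|}.$$

Applying this to the two components of $\hat\Phi$ completes the proof. □

### A.2 Proof of Theorem 1

*Proof.* If $d_k\le d_{k^*}$ for some $k\ne k^*$, then Assumption 3 and the triangle inequality give

$$\sqrt{C_0}\le\|\hat\Phi-\Phi^{(k)}\|_2+\|\hat\Phi-\Phi^{(k^*)}\|_2\le2\|\hat\Phi-\Phi^{(k^*)}\|_2 .$$

By Lemma 2 with $\varepsilon=\sqrt{C_0}/3$, for large $T$ this forces $\|\hat f-f\|_2+|\hat V-V|>\delta$, where $\delta>0$ is fixed. By Lemma 1, that event has probability $O(T^{-1})$. □

### A.3 Proof of Corollary 1

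*Proof.* Apply the same triangle inequality to $\|\cdot\|_w$, and use $\|\cdot\|_w\le\|\cdot\|_2$. □

### A.4 Proof of Proposition 1

*Proof of part 1.* This proof uses the following central limit theorem [2, Theorem 7.4.4]. Suppose Assumption 1 holds, $B_T\to\infty$, $B_T/T\to0$ and $0<\omega<1/2$. Then the smoothed periodogram matrix with rectangular weights, centered at its mean and multiplied by $\sqrt{2B_T}$, converges in distribution to a centered Gaussian Hermitian matrix $N$ with

$$E N_{ab}\overline{N_{cd}}=f_{y,ac}(\omega)\overline{f_{y,bd}(\omega)}.$$

Since $f_y(\omega)$ is positive definite, $\operatorname{Re}N$ is nondegenerate on the real symmetric matrices.

Passing to modified Daniell weights at the nearest Fourier frequency changes the estimate by $O_P(B_T^{-1})$. The expected periodogram is a Fejér mean of the Lipschitz function $f_y$, so the bias is $O((B_T+\log T)/T)$. Also, $\hat V-V=O_P(T^{-1/2})$. All three terms are $o_P(B_T^{-1/2})$. Hence $\sqrt{B_T}(\hat h-h(\omega))$ has a nondegenerate centered Gaussian limit.

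Near $h(\omega)$, the aligned leading eigenvector is a smooth function of the matrix. Its derivative is $H\mapsto(\lambda\,\mathrm{Id}-h)^+Hu$, where $+$ denotes the pseudoinverse. This maps onto $u^\perp$, which contains the first coordinate vector. By the delta method, the first entry of the aligned estimate, multiplied by $\sqrt{B_T}$, has a nondegenerate centered normal limit. The first-entry rule therefore keeps or reverses the aligned estimate with probabilities tending to $1/2$. □

*Proof of part 2.* Let $S=4$, $v_1=(0,1,-1)'/\sqrt2$ and $v_2=(1,1,1)'/\sqrt3$. Choose a smooth nondecreasing $\phi$ on $[0,1/4]$ that equals $0$ near $0$ and $\pi/2$ near $1/4$. Extend it to $[0,1/2]$ by $\phi(\omega+1/4)=\phi(\omega)+\pi/2$. Put

$$G=\cos2\phi\,(v_1v_1'-v_2v_2')+\sin2\phi\,(v_1v_2'+v_2v_1').$$

Then $G$ extends to a smooth, even function of period one and mean zero. Its eigenvalues are $1,0,-1$, and its leading eigenvector is $\cos\phi\,v_1+\sin\phi\,v_2$.

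For $p\in[1/5,1/4]$, let $V=p\,\mathrm{Id}-3p^2v_2v_2'$. Let $Z_t$ be the moving average of independent uniform vectors in $\{\pm1\}^3$ with transfer function $\sqrt\epsilon\,V^{1/2}(2\,\mathrm{Id}+G)^{1/2}$. Its coefficients are real and decay faster than any power. Fix $\epsilon\in(0,1)$ so small that, for all such $p$, the three numbers $p+Z_{t,s}$ are positive with sum less than one. Given $Z$, draw the $X_t$ independently with these probabilities for the first three states.

Then $\operatorname{Var}Y_t=V$, and $Y$ and $Z$ have the same covariances at nonzero lags. It follows that $h=\mathrm{Id}+\epsilon G$, so the eigenvalues are distinct and Assumption 2 holds.

Truncating the moving average at lag $n$ gives a $2n$-dependent series. It can be coupled to differ from $X_t$ at each time with probability $O(n^{-q})$, for every $q$. A cumulant whose ordered times contain a gap longer than $2n$ is therefore $O(n^{-q})$. This gives Assumption 1.

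Let $L=\{\omega\in[0,1/2]:\sin\phi=0\}$, which has length $|L|>0$, and let $\tau=(1-3p)^{-1/2}$. The envelope is the constant $1+\epsilon$, and

$$\sqrt p\,\gamma=v_1\ \text{ on }L,\qquad \sqrt p\,\gamma=\cos\phi\,v_1+\tau\sin\phi\,v_2\ \text{ off }L.$$

Two values $\tau_1\ne\tau_2$ give piecewise continuous scalings that are not proportional. They therefore define two clusters satisfying Assumption 3.

Take a series from cluster 1. Off $L$ we have $u_1>0$, so $\hat\gamma$ is pointwise consistent. In the interior of $L$, part 1 shows that its limit has mean zero. Also, $\hat\gamma$ is bounded when $\hat V$ is near $V$, and $\|\hat\gamma\|_2$ does not depend on signs. Since $\cos^2\phi$ and $\sin^2\phi$ each integrate to $1/4$, bounded convergence gives

$$E\,\frac{d_1-d_2}{T}\to2\{\psi(\tau_2)-\psi(\tau_1)\},\qquad \psi(\tau)=\frac{1+\tau_1\tau-4|L|}{\sqrt{(1+\tau_1^2)(1+\tau^2)}} .$$

Now $\psi'(\tau_1)=4|L|\tau_1/(1+\tau_1^2)^2>0$. Take $\tau_1$ corresponding to $p=1/5$ and $\tau_2$ slightly larger, so that the limit is positive. Because $|d_1-d_2|/T\le4$, it follows that $\liminf_TP(d_1>d_2)>0$. □
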